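# Worst-Case Size of Pattern Covers with Many Gaps in the Logical Analysis of Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the Logical Analysis of Data, a set of binary strings is described by patterns, i.e., strings over {0,1,-} in which the symbol -, called a gap, matches both bits. Lancia and Serafini showed that $m-1$ patterns suffice to cover a set of $m$ strings if each string lies in a compatible pattern with a gap. We study how far this bound can be lowered if each string lies in a compatible pattern with $g$ gaps, with no restriction on the length of the strings. Let $c(m,g)$ be the worst-case size of a minimum cover for such sets of at most $m$ strings. If $m\to\infty$ and $g=o(\log m)$, we prove that $m-c(m,g)\sim g\,(g!)^{-1/g}m^{1-1/g}$. If $g/\log_2m$ tends to a constant in $(0,1/2)$, then $c(m,g)/m$ tends to an explicit positive limit. When $m$ is a power of two, we determine $c(m,g)$ up to absolute constant factors for every $g$. In particular, $o(m)$ patterns are guaranteed exactly when $g\ge(1/2-o(1))\log_2m$. For fixed $g$, every sufficiently large Hamming ball of radius $g$ is the only worst case of its size, up to symmetry. The main tool is a lower bound on the size of the union of an irredundant family of subcubes that does not depend on the dimension of the ambient cube.

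## 1. Introduction

A description of a data set by rules is informative only if there are far fewer rules than samples. In the Logical Analysis of Data the samples are binary strings and the rules are *patterns*. For instance, the pattern

$$1\;\text{-}\;0\;\text{-}$$

has two gaps and stands for the strings 1000, 1001, 1100 and 1101. A pattern is compatible with a set $S$ if all its strings belong to $S$. The Pattern Cover Minimality problem asks for the fewest compatible patterns that together generate $S$.

Lancia and Serafini [1] studied the complexity of this problem and solved it by integer programming. At the end of their Section 4 they use edge covers to show that $m-1$ patterns are enough for $m$ strings, provided that each string lies in a compatible pattern with a gap. They add that patterns with many gaps may allow much smaller covers. In this paper we ask what can be guaranteed. We denote by $c(m,g)$ the largest size of a minimum cover over all sets of at most $m$ strings, of any common length, in which each string lies in a compatible pattern with $g$ gaps.

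Although such a pattern generates $2^g$ strings, the guarantee improves very slowly with $g$. For $m\to\infty$ and $g=o(\log m)$ we prove that

$$c(m,g)=m-(1+o(1))\,\frac{g}{(g!)^{1/g}}\;m^{1-1/g}.$$

If $g/\log_2m\to\gamma\in(0,1/2)$, a positive fraction of $m$ is still needed, and we determine this fraction. A sublinear guarantee appears only at $\gamma=1/2$, when a single pattern generates about $\sqrt m$ strings. For integers $\ell/2\le g\le\ell$ we show that $c(2^\ell,g)$ lies between $\binom\ell g$ and $250\binom\ell g$. The examples are built from Hamming balls, and most of the work consists in showing that other sets cannot be substantially worse.

The closest earlier results concern *irredundant* families of subcubes, in which every member has a private vertex. Aharoni and Holzman asked how large such a family can be in $\{0,1\}^n$ (see [2]). Meshulam [3] proved that a family of $g$-dimensional subcubes of this kind has at most $2^n\binom ng/\sum_{i\le g}\binom ni$ members. Ellis [2] derived this bound from an inequality of Bollobás [4] and showed that it is tight within a factor $e$. Related constructions for given $n$ are due to Chukhrov [5]. Ellis's proof allows one to replace $2^n$ by the size $m$ of the union, but the resulting bound tends to the trivial value $m$ as $n$ grows. Counting all compatible patterns [6,7] gives $c(2^\ell,g)\le2^{\ell-g}\binom\ell g$, which does not depend on $n$ but, for large $\ell$, is nontrivial only when $g$ exceeds about $0.77\ell$.

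Sharp bounds that do not depend on $n$ are known for special families. If all the subcubes have a common vertex, one can apply the Kruskal–Katona theorem [8,9]. If the private vertices have the same number of ones, and a one in every gap, one can apply the results on partial shadows of Bollobás and Eccles [10] and of Chao and Yu [11]. We need neither assumption. We extend Ellis's use of the Bollobás inequality to bound the entropies of the single bits of a random private vertex. We then pass to the entropy of the whole vertex by erasing positions at random, as in the area theorem of coding theory [12].

Section 2 contains the definitions and the known results that we use. Section 3 gives the examples. In Section 4 we prove the lower bound for irredundant families, and in Section 5 we derive the estimates of $c(m,g)$ and the exact result for large balls. Section 6 discusses what is left open.

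## 2. Basic Definitions

Let $[n]=\{1,\dots,n\}$. For a pattern $p\in\{0,1,\text{-}\}^n$, let $D(p)\subseteq[n]$ be the set of its gaps. The pattern *covers* the binary strings that agree with it outside $D(p)$, and these form its *span* $S(p)$. The span $S(P)$ of a set of patterns is the union of their spans. A pattern $p$ is *compatible* with $S$ if $S(p)\subseteq S$, and $P$ is a *cover* of $S$ if $S(P)=S$. We write $\tau(S)$ for the minimum size of a cover. The *weight* of a string is its number of ones.

A *$g$-pattern* is a pattern with exactly $g$ gaps. A set $S$ is *$g$-explained* if each of its strings is covered by a compatible $g$-pattern. Allowing more than $g$ gaps gives the same notion, since the extra gaps can be filled. For $g\ge1$ and $m\ge2^g$ we put

$$c(m,g)=\max\{\tau(S): n\ge1,\ S\subseteq\{0,1\}^n \text{ is } g\text{-explained},\ |S|\le m\}.$$

A set $P$ of patterns is *irredundant* if each $p\in P$ covers a string that no other member covers. We fix one such string $w(p)$ and call it *the private string* of $p$. The *excess* of a nonempty irredundant set is $|S(P)|/|P|-1$. It is positive whenever some member has a gap.

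Let $\bar c(m,g)$ be the largest size of an irredundant set of $g$-patterns whose span has at most $m$ strings. A $g$-explained set has a cover by $g$-patterns, and an inclusion-minimal such cover is irredundant. Hence

$$c(m,g)\le\bar c(m,g).$$

We prove all upper bounds for $\bar c$ and all lower bounds for $c$, so our estimates hold for both functions.

We write $V(x,g)=\sum_{i=0}^g\binom xi$ and $x_+=\max(x,0)$. The entropy $H$ is measured with natural logarithms, and $h(x)=-x\ln x-(1-x)\ln(1-x)$. We use three known results.

**(R1)** (Bollobás [4].) If finite sets $A_1,\dots,A_k,F_1,\dots,F_k$ satisfy $A_i\cap F_j=\emptyset$ exactly when $i=j$, then $\sum_i\binom{|A_i|+|F_i|}{|A_i|}^{-1}\le1$.

**(R2)** (Bollobás and Radcliffe [6], Bollobás and Leader [7]; see also [13].) For integers $0\le k\le\ell$, a set of at most $2^\ell$ strings has at most $2^{\ell-k}\binom\ell k$ compatible $k$-patterns.

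**(R3)** (Kruskal–Katona, in the form of Lovász [14].) Let $\mathcal F$ be a family of $\binom xg$ sets of size $g$, with $x\ge g$ real. For each $i\le g$, at least $\binom xi$ sets of size $i$ are contained in members of $\mathcal F$.

## 3. Sets Requiring Many Patterns

**Proposition 1.** *Let $\mathcal F$ be a nonempty family of $g$-subsets of $[d]$. Let $S$ consist of the strings of length $d$ whose set of ones is contained in a member of $\mathcal F$. Then $S$ is $g$-explained and $\tau(S)=|\mathcal F|$. Moreover, for $m\ge|S|$,*

$$c(m,g)\ge\lfloor m/|S|\rfloor\,|\mathcal F|.$$

**Proof.** For each member of $\mathcal F$ take the pattern with gaps on that member and zeros elsewhere. These $g$-patterns form a cover of $S$. A pattern covering two distinct strings of weight $g$ also covers their bitwise OR, which is not in $S$. Hence each of the $|\mathcal F|$ strings of weight $g$ needs its own pattern.

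Now let $k=\lfloor m/|S|\rfloor$, and append to every string of $S$ each of the $k$ unit vectors of length $k$. The new set is $g$-explained and has $k|S|$ strings. No compatible pattern has a gap in the appended positions, so the $k$ copies of $S$ must be covered separately. □

If $\mathcal F$ consists of all $g$-subsets of $[d]$, then $S$ has $V(d,g)$ strings and needs $\binom dg$ patterns. We call this set a *$(d,g)$-ball*. We use the same name for the sets obtained from it by adding constant positions, permuting positions and complementing positions.

For example, the $(15,5)$-ball has 4944 strings. Each of them lies in a compatible pattern that generates 32 strings, and yet 3003 patterns are needed.

## 4. The Span of an Irredundant Set of Patterns

We show that an irredundant set with many gaps and small excess must be very large. For $\psi\ge0$ let $\alpha(\psi)=\psi/(1+2\psi)$, which is increasing, concave and less than $1/2$. For $\psi>0$ let

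$$G(\psi)=\frac{h(\alpha(\psi))}{\alpha(\psi)}.$$

These functions come from the balls. If $d\to\infty$ and $g/d\to\alpha(\psi)$, then the cover of the $(d,g)$-ball in Proposition 1 has excess $\psi+o(1)$ and size $e^{g(G(\psi)+o(1))}$.

Differentiation gives

$$-\psi G'(\psi)=\frac{f(\psi)}{\psi},\qquad f(\psi)=-\ln(1-\alpha(\psi))=\ln\frac{1+2\psi}{1+\psi}.$$

The function $f$ is increasing and concave, with $f(0)=0$ and $f'(0)=1$. Hence $f(\psi)/\psi$ is decreasing and lies in $(0,1)$. In other words, *as a function of $\ln\psi$, $G$ is convex with slope in $(-1,0)$*. We also have

$$G(\psi)\ge\ln\frac e\psi,\qquad G(\psi)\ge\ln4+\frac1{1+2\psi}.\tag{1}$$

The first inequality holds because $G(\psi)+\ln\psi$ is increasing and tends to 1 as $\psi\to0$. For the second, $G(\psi)-\ln4=\int_\psi^\infty f(z)z^{-2}dz\ge f(\psi)/\psi\ge\alpha(\psi)/\psi$.

We will use several times Hölder's inequality in the form $\mathbb E(XY)^{1/3}\le(\mathbb EX\,\mathbb EY)^{1/3}$ for $X,Y\ge0$.

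### 4.1. A Counting Inequality

For integers $a,b\ge0$ put

$$u_l=\frac{\binom bl}{\binom{a+l}l}=\prod_{k=1}^l\frac{b-k+1}{a+k},\qquad \varphi(a,b)=\sum_{l=1}^bu_l.$$

Thus $u_0=1$, and $u_l=0$ for $l>b$. The case $L=[n]\times\{0,1\}$ of the next proposition is Ellis's proof of Meshulam's bound [2].

**Proposition 2.** *Let $P$ be irredundant with excess $\psi$, and let $L\subseteq[n]\times\{0,1\}$. For $p\in P$, let $a_p$ and $b_p$ be the sizes of*

$$F_p=\{i\notin D(p):(i,w_i(p))\in L\}\quad\text{and}\quad B_p=\{i\in D(p):(i,1-w_i(p))\in L\}.$$

*Then the average of $\varphi(a_p,b_p)$ over $P$ is at most $\psi$.*

**Proof.** Fix $x\in S(P)$. Let $A_p$ be the set of positions where $x$ and $w(p)$ differ, and let $P_x=\{p\in P:A_p\subseteq B_p\}$. Every $p\in P_x$ covers $x$ and satisfies $A_p\cap F_p=\emptyset$.

Let $p,q\in P_x$ be distinct. Since $q$ covers $x$ but not $w(p)$, there is a position $i\in A_p\setminus D(q)$. Then $w_i(q)=x_i=1-w_i(p)$, and $(i,x_i)\in L$ because $i\in B_p$. Hence $i\in A_p\cap F_q$. By (R1),

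$$\sum_{p\in P_x}\binom{a_p+|A_p|}{|A_p|}^{-1}\le1.$$

We sum over $x\in S(P)$. For a given $p$, each subset of $B_p$ occurs as $A_p$ exactly once. Therefore $\sum_p(1+\varphi(a_p,b_p))\le|S(P)|=(1+\psi)|P|$. □

**Proposition 3.** *Let $a,b\ge0$ be integers and $\varphi=\varphi(a,b)$. Then*

$$b-a\le2(b\varphi)^{1/3},\tag{2}$$

$$b-(a+b)\,\alpha(\varphi)\le2(b\varphi)^{1/3}.\tag{3}$$

**Proof.** For (2) we may assume $r=b-a\ge1$. If $1\le l\le r$, then reversing the order of the numerators gives

$$u_l=\prod_{k=1}^l\Big(1+\frac{r-l}{a+k}\Big)\ge1+\frac{l(r-l)}b.$$

Summing over these $l$, we get $\varphi\ge r+(r^3-r)/(6b)\ge r^3/(6b)$, which implies (2).

Let $\Delta$ be the left side of (3). We may assume $\Delta>0$, so that $b\ge1$ and $\varphi>0$. Summing the identity $(a+l)u_l=(b-l+1)u_{l-1}$ over $l=1,\dots,b$ gives

$$2\sum_l l\,u_l=b(1+\varphi)-a\varphi=(1+2\varphi)\Delta.$$

The factors that define $u_l$ are decreasing, so $u_{k+l}\le u_ku_l$. Hence

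$$\sum_l l\,u_l=\sum_{k\ge1}\sum_{l\ge0}u_{k+l}\le\varphi(1+\varphi),$$

and so $\Delta\le2\varphi$. This proves (3) when $\varphi^2\le b$.

Suppose that $\varphi^2>b$. The assumption $\Delta>0$ means that $(a+b)/(1+2\varphi)<b/\varphi$, and here $b/\varphi\le(b\varphi)^{1/3}$. By (2),

$$\Delta=\frac{b-a}2+\frac{a+b}{2(1+2\varphi)}\le\frac32(b\varphi)^{1/3}.\qquad\square$$

### 4.2. Entropy of the Single Positions

In the next statement the patterns may have different numbers of gaps.

**Proposition 4.** *Let $P$ be irredundant, with excess $\psi>0$ and average number of gaps $\bar g$. Let $W=w(p)$, where $p$ is uniformly distributed on $P$. Then*

$$\sum_{i=1}^nH(W_i)\ge\big(\bar g-4(\bar g\psi)^{1/3}\big)\,G(\psi).$$

**Proof.** Put $\alpha=\alpha(\psi)$ and $\beta_i=\Pr(i\in D(p))$, so that $\sum_i\beta_i=\bar g$. Choose $\varepsilon_i\in\{0,1\}$ such that $\sigma_i=\Pr(W_i=\varepsilon_i)\le1/2$. For every choice of $L$ in Proposition 2 we have $b_p\le|D(p)|$. Hence, writing $\varphi_p=\varphi(a_p,b_p)$,

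$$\mathbb E\varphi_p\le\psi,\qquad\mathbb E(b_p\varphi_p)^{1/3}\le(\bar g\psi)^{1/3}.$$

First take $J=\{i:\beta_i>\sigma_i\}$ and $L=\{(i,\varepsilon_i):i\in J\}$. Then

$$b_p-a_p=|J\cap D(p)|-|\{i\in J:W_i=\varepsilon_i\}|.$$

Averaging (2), we obtain $\sum_i(\beta_i-\sigma_i)_+\le2(\bar g\psi)^{1/3}$.

Next take $J=\{i:\beta_i>\alpha\}$ and $L=J\times\{0,1\}$. Now $a_p+b_p=|J|$ and $\mathbb Eb_p=\sum_{i\in J}\beta_i$. Jensen's inequality gives $\mathbb E\,\alpha(\varphi_p)\le\alpha$. Averaging (3), we obtain $\sum_i(\beta_i-\alpha)_+\le2(\bar g\psi)^{1/3}$.

Since $\min(\sigma_i,\alpha)\ge\beta_i-(\beta_i-\sigma_i)_+-(\beta_i-\alpha)_+$, the two estimates give

$$\sum_i\min(\sigma_i,\alpha)\ge\bar g-4(\bar g\psi)^{1/3}.$$

Finally, $h$ is increasing and concave on $[0,1/2]$ with $h(0)=0$. Hence $H(W_i)=h(\sigma_i)\ge\min(\sigma_i,\alpha)\,h(\alpha)/\alpha$. □

### 4.3. Entropy of the Whole String

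Proposition 4 alone does not bound $H(W)=\ln|P|$ from below, because the bits of $W$ may be strongly dependent. We therefore apply it after revealing a random set of positions. Let

$$\delta_g=\ln\frac{g!\,e^g}{g^g}.$$

Stirling's bound gives $\delta_g\le1+\frac12\ln g\le\sqrt g$.

**Theorem 1.** *Let $g\ge1$ and $\psi>0$. If $P$ is an irredundant set of $t\ge1$ $g$-patterns and $|S(P)|\le(1+\psi)t$, then*

$$\ln t\ \ge\ \big(g-24(g\psi)^{1/3}\big)\,G(\psi)-\delta_g.\tag{4}$$

**Proof.** Let $p$ be uniform on $P$ and $W=w(p)$. For $y\in[0,1]$, let $U\subseteq[n]$ contain each position with probability $y$, independently of the other positions and of $p$. Write $\bar U=[n]\setminus U$ and

$$\Phi(y)=\mathbb E_U\,H(W\mid W_{\bar U}).$$

Then $\Phi$ is a polynomial with $\Phi(0)=0$ and $\Phi(1)=\ln t$. By the chain rule, removing an element $i$ from $U$ lowers $H(W\mid W_{\bar U})$ by $H(W_i\mid W_{\bar U})$. Differentiating with respect to the inclusion probability of each position, we get the identity behind the area theorem [12]:

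$$y\,\Phi'(y)=\mathbb E_U\sum_{i\in U}H(W_i\mid W_{\bar U}).\tag{5}$$

Fix $y\in(0,1]$, and condition on $U$ and on $z=W_{\bar U}$. Then $p$ is uniform among the patterns whose private strings equal $z$ on $\bar U$. Restrict these patterns to $U$, and call the resulting set $P'$. All of them match $z$ on $\bar U$. Thus, if the restriction of one covered the restricted private string of another, the original pattern would cover the original private string. Hence the restrictions are distinct and $P'$ is irredundant, with the restricted private strings.

Let $\psi'$ be the excess of $P'$ and $g'$ its average number of gaps. Given $U$, the value $z$ has probability $|P'|/t$, and $|S(P')|$ is at most the number of strings of $S(P)$ that equal $z$ on $\bar U$. Summing over $z$ gives $\mathbb E(1+\psi')\le|S(P)|/t$. Moreover, $g'=\mathbb E(j\mid U,z)$, where $j=|D(p)\cap U|$ is binomial with parameters $g$ and $y$. Thus

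$$\mathbb E\psi'\le\psi,\qquad\mathbb Eg'=\mathbb Ej=gy.$$

By (5) and Proposition 4 applied to $P'$,

$$y\,\Phi'(y)\ge\mathbb E\big[jG(\psi')\big]-4\,\mathbb E\big[(g'\psi')^{1/3}G(\psi')\big].\tag{6}$$

If $\psi'=0$, then $j=g'=0$. Here and below, a product with a zero factor $j$ or $g'$ is read as zero.

We start with the second term of (6). The slope of $G$ in $\ln\psi$ gives $G(\psi')\le G(\psi)+(\ln(\psi/\psi'))_+$. For $x>0$ we have $x^{1/3}\ln(1/x)\le3/e<\ln4<G(\psi)$. Taking $x=\psi'/\psi$, we obtain

$$\mathbb E\big[(g'\psi')^{1/3}G(\psi')\big]\le G(\psi)\,\mathbb E\big[(g'\psi')^{1/3}+(g'\psi)^{1/3}\big]\le2\,(gy\psi)^{1/3}G(\psi).\tag{7}$$

In the first term we must allow for correlation between $j$ and $\psi'$. Put $R(y)=\mathbb E[j\ln(j/(gy))]$, which is nonnegative by Jensen's inequality. From $\ln x\le x-1$ we get

$$j\ln\frac{\psi'}\psi\le j\ln\frac j{gy}+gy\,\frac{\psi'}\psi-j,$$

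and this also holds for $j=0$. Hence $\mathbb E[j\ln(\psi'/\psi)]\le R(y)$. By convexity, $G(\psi')\ge G(\psi)-\kappa\ln(\psi'/\psi)$, where $\kappa=f(\psi)/\psi\in(0,1)$. Therefore

$$\mathbb E\big[jG(\psi')\big]\ge gy\,G(\psi)-R(y).\tag{8}$$

Combining (6), (7) and (8),

$$\Phi'(y)\ge gG(\psi)-\frac{R(y)}y-8(g\psi)^{1/3}G(\psi)\,y^{-2/3}.$$

Since $\binom gk\int_0^1y^{k-1}(1-y)^{g-k}dy=1/k$ for $1\le k\le g$, we have

$$\int_0^1\frac{R(y)}y\,dy=\sum_{k=1}^g\ln k-g\int_0^1\ln(gy)\,dy=\delta_g.$$

Integrating the bound on $\Phi'$ over $(0,1]$ gives (4). □

## 5. The Size of Minimum Covers

### 5.1. Few Gaps

**Theorem 2.** *Let $m\to\infty$ and $1\le g=o(\log m)$. Then*

$$m-c(m,g)=(1+o(1))\,\frac g{(g!)^{1/g}}\;m^{1-1/g},$$

*and the same holds for $\bar c$.*

**Proof.** Let $\psi_0=g/(g!\,m)^{1/g}$, so that the claim is $m-c(m,g)\sim\psi_0m$. We have $\psi_0\le e\,m^{-1/g}\to0$.

Fix $\varepsilon\in(0,1)$ and put $\psi=(1-\varepsilon)\psi_0$. If $\bar c(m,g)\ge m/(1+\psi)$, then Theorem 1 applies to a set attaining $\bar c(m,g)$. Since $\psi^{1/3}G(\psi)\to0$, inequalities (4) and (1) give

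$$\ln m\ge g\ln\frac e\psi-\delta_g-g\cdot o(1)=\ln m+g\Big(\ln\frac1{1-\varepsilon}-o(1)\Big).$$

This is false for large $m$. Hence $m-\bar c(m,g)\ge(1-\varepsilon-o(1))\psi_0m$ for every $\varepsilon$.

For the other direction, let $d\ge g$ be the least integer with $V(d,g)\ge m$. From $V(d,g)\le(ed/g)^g$ we get $d/g\to\infty$. Consequently,

$$V(d,g-1)\sim\frac gd\binom dg,\qquad V(d-1,g)\sim V(d,g)\sim\binom dg.$$

It follows that $m\sim\binom dg$. The inequalities $(d-g)^g\le g!\binom dg\le d^g$ then give $g/d\sim\psi_0$. Apply Proposition 1 to any family of $m-V(d,g-1)\le\binom dg$ subsets of $[d]$ of size $g$. The resulting set has at most $m$ strings, so $m-c(m,g)\le V(d,g-1)\sim\psi_0m$. □

Thus the single pattern saved in [1] for $g=1$ becomes about $\sqrt{2m}$ patterns for $g=2$, and about $1.65\,m^{2/3}$ for $g=3$.

**Theorem 3.** *Let $m\to\infty$ and $g/\log_2m\to\gamma\in(0,1/2)$. Let $\alpha_0\in(0,1/2)$ be the solution of $h(\alpha_0)/\alpha_0=(\ln2)/\gamma$. Then*

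$$\frac{c(m,g)}m\longrightarrow\frac{1-2\alpha_0}{1-\alpha_0},$$

*and the same holds for $\bar c$.*

**Proof.** On $(0,1/2)$ the function $h(x)/x$ decreases strictly from $\infty$ to $\ln4$, so $\alpha_0$ is well defined. Let $\psi_0=\alpha_0/(1-2\alpha_0)$, so that $(\ln m)/g\to G(\psi_0)$.

Fix $\psi\in(0,\psi_0)$. If $\bar c(m,g)\ge m/(1+\psi)$, then (4) gives $(\ln m)/g\ge G(\psi)-o(1)$. This is false for large $m$, because $G(\psi)>G(\psi_0)$. Hence

$$\limsup\frac{\bar c(m,g)}m\le\frac1{1+\psi_0}=\frac{1-2\alpha_0}{1-\alpha_0}.$$

Now fix $\alpha_1\in(\alpha_0,1/2)$ and let $d=\lceil g/\alpha_1\rceil$. Then

$$V(d,g)\le e^{d\,h(g/d)}=e^{g(h(\alpha_1)/\alpha_1+o(1))}=o(m).$$

For each $k$, the ratio $\binom d{g-k}/\binom dg$ is at most $(\alpha_1/(1-\alpha_1))^k$ and tends to this value. Hence $\binom dg/V(d,g)\to(1-2\alpha_1)/(1-\alpha_1)$. Proposition 1, applied to the $(d,g)$-ball, shows that $\liminf c(m,g)/m$ is at least this limit. It remains to let $\alpha_1$ tend to $\alpha_0$. □

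For strings of length $n=\log_2m$, Meshulam's bound gives the fraction $(1-2\gamma)/(1-\gamma)$. Since $\alpha_0<\gamma$, the limit in Theorem 3 is strictly larger. Longer strings therefore change the answer.

### 5.2. Many Gaps

We first derive from Theorem 1 a bound that is useful when $g$ is close to $\frac12\log_2m$.

**Proposition 5.** *Let $g\ge1$ and $\ell\ge2g$. If $P$ is an irredundant set of $g$-patterns and $|S(P)|\le2^\ell$, then*

$$|P|\le125\,\frac{\ell-2g+\sqrt g}{g}\,|S(P)|.$$

**Proof.** Let $\psi=g/(125(\ell-2g+\sqrt g))$, so that $\psi\le\sqrt g/125$. Suppose that $|P|>|S(P)|/\psi$. Then $\psi>1$ and Theorem 1 applies. We have

$$\ln4+\frac1{3\psi}\le G(\psi)\le G(1)<2,\qquad(g\psi)^{1/3}=\frac g\psi\Big(\frac{\psi^2}g\Big)^{2/3}\le\frac g{625\,\psi}.$$

Hence (4) gives

$$\ell\ln2\ge\ln|P|\ge2g\ln2+\Big(\frac13-\frac{48}{625}\Big)\frac g\psi-\sqrt g.$$

This implies $\ell-2g+\sqrt g\ge g/(4\psi)=\frac{125}4(\ell-2g+\sqrt g)$, a contradiction. □

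**Theorem 4.** *Let $1\le g\le\ell$ be integers. If $g\le\ell/2$, then*

$$c(2^\ell,g)=\Theta\Big(\frac{\ell-2g+\sqrt\ell}{\ell}\,2^\ell\Big)$$

*with absolute constants. If $g\ge\ell/2$, then*

$$\binom\ell g\le c(2^\ell,g)\le250\binom\ell g.$$

*The same holds for $\bar c$.*

**Proof.** Let $g\le\ell/2$ and $\lambda=(\ell-2g+\sqrt\ell)/\ell\le2$. The upper bound is trivial if $g<\ell/4$, since then $\lambda>1/2$. Otherwise it follows from Proposition 5. For the lower bound, if $0\le k\le g$, then

$$\frac{\binom\ell{g-k}}{\binom\ell g}=\prod_{i=g-k+1}^g\Big(1-\frac{\ell-2i+1}{\ell-i+1}\Big)\le e^{-k(\ell-2g+k)/\ell}\le e^{1/4-k\lambda}.$$

Hence $V(\ell,g)=O(1/\lambda)\binom\ell g$. We now apply Proposition 1 to the $(\ell,g)$-ball, which has at most $2^\ell$ strings.

Let $g\ge\ell/2$. The $(\ell,g)$-ball gives the lower bound, and the case $g=\ell$ is trivial. Otherwise put $r=\ell-g\ge1$ and $k=2g-\ell$, and let $P$ be an irredundant set of $g$-patterns with $|S(P)|\le2^\ell$. We project along gaps, as Ellis does in [2].

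For each set $K$ of $k$ positions, take the patterns of $P$ with $K\subseteq D(p)$ and delete the positions of $K$. This gives an irredundant set $P_K$ of $r$-patterns. The strings of $S(P_K)$ correspond to distinct patterns with gap set $K$ that are compatible with $S(P)$. These patterns have disjoint spans, so $|S(P_K)|\le2^{\ell-k}=2^{2r}$. Proposition 5, with $r$ and $2r$ in place of $g$ and $\ell$, gives $|P_K|\le125\,|S(P_K)|/\sqrt r$.

By (R2) we also have $\sum_K|S(P_K)|\le4^r\binom\ell k$. Using $\binom{2r}r\ge4^r/(2\sqrt r)$, we conclude that

$$|P|\binom gk=\sum_K|P_K|\le250\binom{2r}r\binom\ell k=250\binom\ell g\binom gk.\qquad\square$$

Since $c(m,g)$ is nondecreasing in $m$, rounding $m$ up and down to powers of two gives the following.

**Corollary 1.** *Let $m\to\infty$ and $1\le g\le\log_2m$. Then $c(m,g)=o(m)$ if and only if $\liminf g/\log_2m\ge1/2$. If $g/\log_2m\to\gamma\in(1/2,1]$, then $c(m,g)=m^{h(\gamma)/\ln2+o(1)}$.*

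### 5.3. An Exact Result for a Fixed Number of Gaps

**Theorem 5.** *For every $g\ge1$ there is $d_0(g)$ such that the following holds for all integers $d\ge d_0(g)$. If $P$ is an irredundant set of $g$-patterns with $|P|\ge\binom dg$ and $|S(P)|\le V(d,g)$, then $|P|=\binom dg$ and $S(P)$ is a $(d,g)$-ball. Consequently,*

$$c(V(d,g),g)=\binom dg,$$

*and only $(d,g)$-balls attain this value.*

**Proof.** Put $t=\binom dg$ and $s=V(d,g-1)$. It is enough to treat the case $|P|=t$. Indeed, a larger $P$ would contain $t$ patterns whose span has fewer than $V(d,g)$ strings, contradicting that case.

Let $N=S(P)\setminus\{w(p):p\in P\}$. Then $|N|\le s$, and $S(p)\setminus\{w(p)\}\subseteq N$ for every $p\in P$. If $g=1$, then $N$ is a single string adjacent to all private strings, and we are done.

Let $g\ge2$ be fixed and $d\to\infty$. The implied constants below depend only on $g$. The *shadow* of a family $\mathcal F$ of $g$-sets is the family of $(g-1)$-subsets of its members. If the shadow has size $k$, then

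$$|\mathcal F|\le A\,k^{g/(g-1)},\qquad A=\frac{((g-1)!)^{1/(g-1)}}g.\tag{9}$$

This follows from (R3), because $\binom xg=\binom x{g-1}\frac{x-g+1}g$ and $(x-g+1)^{g-1}\le(g-1)!\binom x{g-1}$. Note that $t\sim A\,s^{g/(g-1)}\sim sd/g$.

*Step 1: almost all of $N$ is close to one string.* The *center* of $p$ is the string obtained from $w(p)$ by flipping all positions of $D(p)$. A pattern is determined by its center and its gap set. Let $\mathcal F_z$ be the family of gap sets of the patterns with center $z$, and let $k_z$ be the size of its shadow.

Each set in this shadow defines a $(g-1)$-pattern that covers $z$ and is compatible with $N$. Such a pattern arises from at most $2^{g-1}$ centers. Hence (R2) gives $\sum_zk_z=O(s\log^{g-1}d)$.

Call $z$ *heavy* if $k_z\ge s\,d^{-1/4}$. Discard the patterns whose center is not heavy. By (9), their number is at most

$$A\,(s\,d^{-1/4})^{1/(g-1)}\sum_zk_z=o(t).$$

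There are $O(d^{1/4}\log^{g-1}d)$ heavy centers. For each pair of them, mark one position in which they differ. This marks $o(d)$ positions. A given position is a gap of at most $s$ patterns, since flipping it in their private strings gives distinct strings of $N$. So we lose only $o(ds)=o(t)$ further patterns by discarding those with a marked gap.

Let $k'_z$ be the size of the shadow of what remains of $\mathcal F_z$. Flipping in $z$ the positions of a set in this shadow gives a string of $N$ at distance $g-1$ from $z$. Different heavy centers give different strings, because the marked positions are not flipped. Hence $\sum_zk'_z\le s$, and (9) gives

$$(1-o(1))\,t\le A\,s\,\big(\max_zk'_z\big)^{1/(g-1)}.$$

Thus $k'_z\ge(1-o(1))s$ for some $z$. By complementing positions, we may assume that $z$ is the zero string. The set $N'$ of strings of $N$ with weight at least $g$ then has size $s'=o(s)$.

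*Step 2: few patterns avoid $N'$.* We return to the whole set $P$. The *top* and the *bottom* of a pattern are the strings obtained by filling its gaps with ones and with zeros, respectively. Let $P_0$ consist of the patterns that cover no string of $N'$.

If $p\in P_0$, then its top has weight at least $g$, so it must be $w(p)$. All other strings of $S(p)$ have weight less than $g$. Hence the top has weight exactly $g$, and $p$ has zeros outside its gaps.

If $P_0$ is nonempty, write $|P_0|=\binom xg$ with $g\le x\le d$. By (R3), $V(x,g-1)\le|N\setminus N'|\le s-s'$. The ratio $\binom xg/V(x,g-1)$ increases with $x$, so $|P_0|\le(t/s)(s-s')$. This also holds if $P_0$ is empty. Therefore

$$|P\setminus P_0|\ge\frac ts\,s'=\Omega(d\,s').\tag{10}$$

*Step 3: few patterns meet $N'$.* We divide $P\setminus P_0$ into three classes.

1. *The top has weight at least $2g$.* All strings of such a pattern have weight at least $g$. If there are $t_1$ such patterns, their span has $m_1\le t_1+s'$ strings. Theorem 2 for $\bar c$ gives $m_1-t_1=\Omega(m_1^{1-1/g})$; for bounded $m_1>0$ this holds because $m_1-t_1\ge1$. Hence $t_1=O((s')^{g/(g-1)})$.

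2. *The top has weight less than $2g$ and is not $w(p)$.* Then the top belongs to $N'$ and the gaps are among its ones. There are at most $4^gs'$ such patterns.

3. *The top has weight less than $2g$ and is $w(p)$.* The weight exceeds $g$, since otherwise $p\in P_0$. Group these patterns by their bottom $v$, and let $q_v$ be the size of the shadow of the gap sets in the group. Turning to one the positions of a set in this shadow transforms $v$ into a string of $N'$ of weight less than $2g$. Such a string arises from at most $4^g$ bottoms. Hence $q_v\le s'$ and $\sum_vq_v\le4^gs'$. By (9), there are $O((s')^{g/(g-1)})$ such patterns.

Altogether $|P\setminus P_0|=O((s')^{g/(g-1)})=o(d)\,s'$, because $s'=o(d^{g-1})$. For large $d$ this agrees with (10) only if $s'=0$.

Hence $P=P_0$. By (R3), $N$ contains at least $\binom di$ strings of each weight $i<g$, and $|N|\le s$ forces equality for every $i$. The case $i=1$ says that the gaps occupy exactly $d$ positions. The gap sets are therefore all the $g$-subsets of these positions, and $S(P)$ is a $(d,g)$-ball.

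The last assertion of the theorem follows from Proposition 1 and the fact that every $g$-explained set has an irredundant cover by $g$-patterns. □

## 6. Conclusions

We have measured how much the bound $m-1$ of [1] improves when every string is explained by a pattern with $g$ gaps. In the worst case, the saving is a vanishing fraction of $m$ for $g=o(\log m)$, and a sublinear cover is guaranteed only from $g=(1/2-o(1))\log_2m$ on. Particular data sets may of course have much smaller covers, but below this threshold the number of gaps alone does not account for them. The upper bounds hold for every inclusion-minimal cover by $g$-patterns, so no optimization is needed to meet them.

Two questions remain. Theorem 5 requires $d$ to be large in terms of $g$, and we do not know whether $c(V(d,g),g)=\binom dg$ for all $d\ge g$. Also, we have not tried to optimize the constants in Theorem 4, and the best constants remain to be found.
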